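\documentclass[onecolumn]{article}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\re}{Re}
\numberwithin{equation}{section}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}

\begin{document}
\title{The Price of a Closed Form in Stable\\ Reduced-Rank VAR Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rong and Solo fit a reduced-rank vector autoregression (VAR) by a closed-form formula that is always stable and asymptotically as accurate as least squares. We show that, for formulas of this kind, the asymptotics can take exponentially long to set in. Take any coordinate-free, consistent, always stable estimator that is a bounded analytic function of the lag-zero and lag-one sample covariances, with radius and bound independent of the dimension. We construct a Gaussian system of rank $m$ and dimension $n=2m$ on which its excess prediction error from $T\ge n^{12}$ observations is, with high probability, at least of order $4^m/(n^4T^2)$. The system has unit noise covariance, a transition matrix of spectral norm at most 2, and every pole at the origin. Reduced-rank least squares has error of order $n^2/T$ there. The extra error of the Rong--Solo estimator matches the lower bound up to a polynomial factor. For Burg-type corrections of least squares, order $\log n$ well-conditioned matrix operations are necessary and sufficient to guarantee stability and avoid the exponential term on such systems.
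\end{abstract}

\section{Introduction}
A VAR fitted by least squares can be unstable even when the system behind the data is stable. One remedy is to solve a constrained or auxiliary optimization problem. Mari et al.\ \cite{Mari00} use semidefinite programming, Umenberger et al.\ \cite{Umen18} use maximum likelihood, and Jongeneel et al.\ \cite{Jong23} use a Riccati equation.

A cheaper remedy is a formula whose output is always stable. Burg \cite{Burg75} found one for scalar series, and Nuttall \cite{Nutt76} and Strand \cite{Stra77} treated vector series. Rong and Solo \cite{Rong24} recently obtained a forwards-backwards (FB) formula that also imposes a rank constraint. For each fixed system satisfying their assumptions, it has the same limit law as reduced-rank least squares \cite{Rein98}. This suggests that a closed form delivers stability at no statistical cost.

Some finite-sample defects of particular formulas are known. Tj{\o}stheim and Paulsen \cite{Tjos83} showed that the Yule--Walker estimator can be badly biased, and Dahlhaus \cite{Dahl88} studied such small-sample effects by letting the model vary with the sample size. Swingler \cite{Swin80} computed the frequency error of Burg's method on sinusoids. On the positive side, Zhang and McLeod \cite{Zhan16} found that Burg's estimator has the same leading bias as least squares in scalar models of orders one and two. Tsiamis and Pappas \cite{Tsia21} used chains of states to show that weakly excited systems can be exponentially hard for every estimator. We use chains too, but ours are fully excited and least squares learns them easily. We know of no earlier lower bound for closed-form stable estimators as a class.

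Here we prove such a bound for Gaussian systems of even rank $m$ and dimension $n=2m$. Section 2 records what least squares achieves. We then show the following.
\begin{enumerate}
\item[(i)] In Section 3, stability forces an analytic, consistent estimator to react at first order to the two end observations.
\item[(ii)] In Section 4, if the estimator is also coordinate-free and its analyticity is uniform in $n$, this reaction gives it exponentially large errors on a nilpotent system, for $T\ge n^{12}$. For Burg-type corrections the failure persists up to $c\log n$ well-conditioned operations. When a pole near 1 is added, choosing such a correction after seeing the data still fails with probability at least $\frac12-o(1)$.
\item[(iii)] In Section 5, an FB formula with $O(\log n)$ extra matrix products is stable, has rank $m$, and removes the exponential term on the nilpotent systems.
\end{enumerate}
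Section 6 gives numerical magnitudes and Section 7 concludes. The longer proofs are in the appendix.

Throughout, $\Vert A\Vert$ is the Frobenius norm, $\Vert A\Vert_2$ the spectral norm and $\rho(A)$ the spectral radius. The norm of a triple of matrices is the largest of their spectral norms. The $p\times p$ shift $J_p$ sends $e_i$ to $e_{i+1}$ and $e_p$ to $0$. The symbols $O_p,o_p$ refer to arbitrary sequences of systems and sample sizes obeying the stated conditions, so the bounds are uniform.

\section{VAR(1) and Least Squares}
We observe $y_0,\dots,y_T$ from the stationary $n$-dimensional process
\[
y_t=Fy_{t-1}+w_t,\qquad w_t\ \mbox{iid}\ N(0,Q),\quad Q>0,
\]
where $F$ is stable and has known rank $m$. The state variance obeys $\Pi=F\Pi F'+Q$, and we put $R_F=\Pi^{-\frac12}F\Pi^{\frac12}$. With $Y_0=[y_0\cdots y_{T-1}]$, $Y_1=[y_1\cdots y_T]$ and $S_{ij}=\frac1TY_iY_j'$, set
\[
S=(S_{00},S_{10},S_{11}),\qquad D=S_{11}-S_{00}=\tfrac1T(y_Ty_T'-y_0y_0').
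\]
We measure an estimate by its excess prediction error
\[
\cE(\hat F)=\Vert Q^{-\frac12}(\hat F-F)\Pi^{\frac12}\Vert^2 .
\]
When $Q=I$, the one-step mean squared error on fresh data is $n+\cE(\hat F)$, and $\Vert\hat F-F\Vert^2\le\cE(\hat F)$. We also need the signal to noise ratio $\kappa=\trace(Q^{-1}\Pi)$ and the mixing time $\tau=\min\{k:\Vert R_F^k\Vert_2\le\frac14\}$.

An estimator is {\it coordinate-free} if replacing each $y_t$ by $Vy_t$, with $V$ invertible, replaces $\hat F$ by $V\hat FV^{-1}$. Such a change preserves $\cE,\kappa,\tau$. So we may use {\it white coordinates}, in which $\Pi=I$, $F=R_F$ and $Q=I-R_FR_F'$. There the autocovariance at lag $h\ge0$ has spectral norm at most $4^{-\lfloor h/\tau\rfloor}$. By the Gaussian fourth moment formula, each entry of $S$ then has variance $O(\tau/T)$. Writing $\Sigma(R)=(I,R,I)$, we have in white coordinates
\begin{equation}\label{basic}
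\Vert S-\Sigma(R_F)\Vert=O_p\big(n\sqrt{\tau/T}\big),\quad
\Vert D\Vert_2=O_p(n/T),\quad
\Vert Q^{-\frac12}X\Vert^2\le\kappa\Vert X\Vert_2^2 .
\end{equation}

Let $G=S_{11}^{-\frac12}S_{10}S_{00}^{-\frac12}$, and let $[G]_m$ be its SVD truncated to rank $m$. The least squares and reduced-rank least squares estimators are \cite{Rein98}
\[
\hat F_{LS}=S_{10}S_{00}^{-1},\qquad \hat F_{RLS}=S_{11}^{\frac12}[G]_mS_{00}^{-\frac12}.
\]
Let $\hat Q$ be the residual covariance of $\hat F_{LS}$ and put $d(X,Y)=\Vert\hat Q^{-\frac12}(X-Y)S_{00}^{\frac12}\Vert$. Let $\hat F_{C}$ minimize $d(\cdot,\hat F_{LS})$, to within a factor 2, over stable matrices of rank at most $m$. The following benchmark is standard.

{\bf Theorem 2A}. Suppose $n^2/T\to0$ and $\Vert\Pi^{\frac12}S_{00}^{-1}\Pi^{\frac12}\Vert_2=O_p(1)$. Both conditions hold if $n^2\tau/T\to0$. Then $\hat F_{LS},\hat F_{RLS},\hat F_C$ all have $\cE=O_p(n^2/T)$.

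{\it Proof}. In white coordinates put $N=\frac1T\sum_tQ^{-\frac12}w_ty_{t-1}'$. Then $\E\Vert N\Vert^2=n^2/T$ and $Q^{-\frac12}(\hat F_{LS}-F)=NS_{00}^{-1}$. Also
\[
Q^{-\frac12}\hat QQ^{-\frac12}=\tfrac1T\textstyle\sum_tQ^{-\frac12}w_tw_t'Q^{-\frac12}-NS_{00}^{-1}N'=I+o_p(1).
\]
Hence $d(\hat F_{LS},F)^2=O_p(n^2/T)$, and $\cE(X)\le O_p(1)d(X,F)^2$ for all $X$. Now $\hat Q=S_{11}^{\frac12}(I-GG')S_{11}^{\frac12}$, and $(I-GG')^{-\frac12}G$ has the same ordered singular vectors as $G$. So $\hat F_{RLS}$ is the rank $m$ matrix nearest to $\hat F_{LS}$ in $d$. Since $F$ is stable and has rank $m$, the triangle inequality finishes the proof.\hfill$\square$

Thus stability itself costs at most a constant factor in this bound, if one is prepared to compute $\hat F_C$.

\section{Closed-Form Stable Estimators}
Let $\bar S=\frac12(S_{00}+S_{11})$. The FB estimators of \cite[Theorems 3B, 4B]{Rong24} are obtained by putting $\bar S$ in place of $S_{00}$:
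\begin{equation}\label{fb}
\hat F_{11}=\hat F_{LS}(\bar S,S_{10},S_{11}),\qquad
\hat F_R=\hat F_{RLS}(\bar S,S_{10},S_{11}).
\end{equation}
It is proved there that both are stable with probability 1.

We now describe their competitors. Let $\cR$ be the set of real $n\times n$ matrices of rank $m$ whose non-zero singular values lie in $[\frac14,1]$.

{\bf Assumption A1}. $\hat F$ is coordinate-free, and consistent for every system of Section 2.

{\bf Assumption A2}. $\hat F$ is stable with probability 1 for every $T\ge3n$.

{\bf Assumption A3}. There are $r\in(0,1]$ and a holomorphic map $\Phi$ on the complex triples within distance $r$ of $\Sigma(\cR)$, with $\Vert\Phi\Vert_2\le1/r$, such that $\hat F=\Phi(S)$ whenever $S$ lies in this set.

In A3, the first and third members of a triple are symmetric, and $\Phi$ is real on real triples. A1 and A3 imply that, for $(P,X)$ close to $(I,R)$ with $R\in\cR$,
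\begin{equation}\label{cons}
\Phi(P,XP,P)=X\quad\mbox{whenever $X$ has rank $m$}.
\end{equation}
Indeed, consistency gives this on the non-empty open subset where $P>XPX'$, and analyticity extends it.

A3 places no restriction on how $\Phi$ is computed. To count operations we use a more concrete notion.

{\bf Definition}. Fix a constant $B$. A {\it program of length $L$} starts from $I,S_{00},S_{10},S_{11}$ and takes $L$ steps. Each step forms one of the following from earlier matrices, where $X_s=\frac12(X+X')$:
\[
aX+bY,\qquad XY,\qquad X',\qquad g(X_s),\qquad\mbox{the solution $Z$ of } X_sZ+ZY_s=W .
\]
It must be well conditioned at every input in $\Sigma(\cR)$, in this sense. All its matrices have spectral norm at most $B$, and $a,b\in[-B,B]$. Each $g$ is a fixed function, real on the real axis, that is holomorphic and bounded by $B$ within $1/B$ of the spectrum of $X_s$. In a Sylvester step, $X_s,Y_s\ge I/B$.

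These steps include inverses, square roots, and eigenprojectors across a fixed spectral gap. By Lemma P in the appendix, a program satisfies A3 with $r$ depending only on $B$ and $L$. The estimators (\ref{fb}) are programs of bounded length, because on $\Sigma(\cR)$ the eigenvalues of $GG'$ are $0$ or at least $\frac1{16}$. So are the Nuttall--Strand estimators with weight $S_{00}$, $S_{11}$ or $\bar S$. All of them satisfy A1--A3 with an absolute constant $r$.

{\bf Theorem 3A}. If $R_F\in\cR$ and $n^2\tau/T\to0$, then $\hat F_{11}$ and $\hat F_R$ have
\[
\cE=O_p\Big(\frac{n^2}T+\frac{n^2\kappa}{T^2}\Big).
\]

{\it Proof}. Use white coordinates. By Lemma P, $\hat F_{LS}$ and $\hat F_{RLS}$ are Lipschitz near $\Sigma(\cR)$ with an absolute constant. So the substitution (\ref{fb}) moves them by $O(\Vert D\Vert_2)$. Now apply (\ref{basic}) and Theorem 2A.\hfill$\square$

The second term comes from the dependence on $D$, which we now show to be unavoidable. For the rest of this section and in Section 4, $n=2m$ and $m$ is even. Let $U$ be the cyclic shift $e_i\mapsto e_{i+1}$ of $\mathbb R^m$, and put $R_0=U\oplus0_m\in\cR$. Matrices of size $m$ are padded with zeros when needed. Write $\cL_R(X)$ for the derivative of $\Phi$ at $\Sigma(R)$ in the direction $(0,0,X)$.

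{\bf Theorem 3B. The Forced Derivative.} Assume A2, A3 and (\ref{cons}). Let $H$ be a real symmetric $m\times m$ circulant. Let $v$ be a unit eigenvector of $R_0$ with eigenvalue $\omega\ne0$. Then
\[
\re\,[\bar\omega\,v^*\cL_{R_0}(H)v]=-\tfrac12v^*Hv .
\]

{\it Proof}. By A2 and continuity, $\rho(\Phi(S))\le1$ for every data record whose triple lies in the domain of $\Phi$. We choose a convenient record.

Fix $i\le m$ and $T=4m(m+1)$. For small real $\theta$ put $A_\theta=e^{\theta H}U$, and let the first $m$ coordinates be $x_t=\sqrt mA_\theta^te_i$. Give each of the other coordinates its own set of $m+1$ even times in $(0,T)$. On that set choose its values $s_t$ with $\sum s_tx_t=0$ and $\sum s_t^2=T$, and let it vanish elsewhere. Then $\sum s_tx_{t\pm1}=0$ also. Therefore
\[
S=(P,A_\theta P,P+D),\quad P=I+O(\theta),\quad
D=m\theta(He_ie_i'+e_ie_i'H)+O(\theta^2).
\]
By (\ref{cons}), $\Phi(S)=A_\theta+\cL_{R_0}(D)+O(\theta^2)$. The matrix $R_0$ is normal and $\omega$ is a simple eigenvalue. So $\Phi(S)$ has an eigenvalue of modulus
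\[
1+\theta\big\{v^*Hv+m\re[\bar\omega\,v^*\cL_{R_0}(He_ie_i'+e_ie_i'H)v]\big\}+O(\theta^2).
\]
This is at most 1 for both signs of $\theta$, so the braces vanish. Summing over $i$ gives the result.\hfill$\square$

\section{Lower Bounds}
Theorem 3B concerns a noiseless system with poles on the unit circle. Our main result carries its effect to systems with no non-zero poles at all. Let $\cN_m$ be the set of systems with
\[
Q=I,\qquad F\mbox{ nilpotent of rank }m,\qquad \Vert F\Vert_2\le2,\qquad R_F\in\cR .
\]
On $\cN_m$ we have $F^{m+1}=0$, so $\tau\le m+1$ and $\kappa\le2n4^m$.

{\bf Theorem 4A. Exponential Error.} For each $r$ there is $c_r>0$ with the following property. For every even $m$, let $\hat F$ satisfy A1--A3 with this $r$. Then there are systems in $\cN_m$ on which
\[
\cE(\hat F)\ge\frac{c_r\,4^m}{n^4T^2}
\qquad\mbox{and}\qquad
\Vert\hat F-F\Vert_2\ge\frac{2^{m/2}}{n^2T}
\]
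with probability tending to 1 as $m\to\infty$, uniformly in $T\ge n^{12}$.

{\it Proof}. This is given in the appendix.

{\it Remarks}.
\begin{enumerate}
\item[(a)] On the same systems, $\hat F_{RLS}$ and the stable estimator $\hat F_C$ have $\cE=O_p(n^2/T)$ and $\Vert\hat F-F\Vert=O_p(n/\sqrt T)$. An estimator satisfying A1--A3 misses this order of prediction error throughout $n^{12}\le T=o(4^m/n^6)$.
\item[(b)] By Theorem 3A, $\cE(\hat F_R)=O_p(n^2/T+n^34^m/T^2)$ on $\cN_m$. So, for fixed $r$, no estimator in the class improves the second term by more than a factor $O(n^7)$.
\item[(c)] The estimate is not required to have rank $m$. The hard system depends on the estimator but not on $T$.
\end{enumerate}

Two ways around Theorem 4A suggest themselves. One is to let the formula grow with $n$. The other is to let the data choose the formula, for example by keeping least squares whenever it is stable. To study both, let $\hat F_\circ$ denote either $\hat F_{LS}$ or $\hat F_{RLS}$.

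A {\it Burg-type correction of length $L$} is a coordinate-free statistic $\Psi$ that is given, within distance $n^{-4}$ of $\Sigma(\cR)$, by a program of length $L$ whose output there vanishes whenever $S_{11}=S_{00}$. Examples are $0$, $\hat F_{11}-\hat F_{LS}$ and $\hat F_R-\hat F_{RLS}$.

{\bf Theorem 4B. Longer and Data-Dependent Formulas.} For each $B$ there is $c_B>0$ with the following property. Call a Burg-type correction short if $L\le c_B\log n$. Fix $\beta\in(1,4)$, let $m\to\infty$ with $n^{12}\le T\le\beta^m$, and let $Q=I$.
\begin{enumerate}
\item[(i)] Let $F=2J_{m+1}\oplus0_{m-1}$. If $\Psi$ is short and $\hat F_\circ+\Psi$ satisfies A2, then $\cE(\hat F_\circ+\Psi)\ge\beta^m/T^2$ with probability tending to 1.
\item[(ii)] Let $F=2J_m\oplus\lambda\oplus0_{m-1}$, where $\lambda=(1-n^{-\frac14}/T)^{\frac12}$. With probability at least $\frac12-o(1)$, the following holds simultaneously for all short $\Psi$ and all real $\gamma$: the matrix $\gamma(\hat F_\circ+\Psi)$ is unstable or has $\cE\ge\beta^m/T^2$. On this system $\cE(\hat F_C)=O_p(n^2/T)$.
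\end{enumerate}

{\it Proof}. This is given in the appendix.

{\it Remarks}.
\begin{enumerate}
\item[(d)] In (ii), $\Psi$ and $\gamma$ may be chosen with knowledge of both the data and the true system. This covers falling back on $\hat F_R$ when $\hat F_{RLS}$ is unstable, a line search between the two, and scaling $\hat F_{RLS}$ until it is stable.
\item[(e)] The idea is that a slowly varying vector in a long chain is almost an eigenvector with eigenvalue 1, as is familiar from pseudospectra \cite{Tref05}. A short formula treats it like a true unit root. If it corrects the one, it damages the other.
\end{enumerate}

\section{A Stable Estimator of Logarithmic Length}
We now show that the order $\log n$ in Theorem 4B(i) is right. We run the fitted model forward until the end effect has died out, and only then apply the FB formula of \cite{Rong24}. Stabilizing with a finite-horizon Gramian is an old idea in control \cite{Klei74}.

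Let $A=\hat F_{RLS}$ and $\hat Q_{RLS}=S_{11}-AS_{00}A'$, which is positive definite with probability 1 for $T\ge3n$. Define
\[
P_0=S_{00},\qquad P_{k+1}=AP_kA'+\hat Q_{RLS},\qquad
\hat F_{[K]}=2AP_K(P_K+P_{K+1})^{-1}.
\]

{\bf Theorem 5A}. For any $m\le n$, $K\ge0$ and $T\ge3n$, the estimator $\hat F_{[K]}$ is coordinate-free, and with probability 1 it is stable and has rank $m$. If $n^2\tau^2/T\to0$ and $K\ge\tau\log_{16}\kappa$, then
\[
\Vert Q^{-\frac12}(\hat F_{[K]}-\hat F_{RLS})\Pi^{\frac12}\Vert^2=O_p(n^2/T^2),
\qquad \cE(\hat F_{[K]})=O_p(n^2/T).
\]

{\it Proof}. The rank and the behaviour under coordinate changes are immediate. Put $\bar P=\frac12(P_K+P_{K+1})$. Diagonalize $P_K$ and $P_{K+1}$ simultaneously. Then $4x\le(1+x)^2$ gives $\bar P^{-1}P_{K+1}\bar P^{-1}\le P_K^{-1}$. Hence
\[
\hat F_{[K]}P_{K+1}\hat F_{[K]}'\le AP_KA'<P_{K+1},
\]
which proves stability. Since $P_1=S_{11}$, we also have
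\begin{equation}\label{hor}
P_k=S_{00}+\sum_{j<k}A^jD(A')^j,\qquad
\hat F_{[K]}-A=-\tfrac12A^{K+1}D(A')^K\bar P^{-1}.
\end{equation}
In white coordinates $Q\le I$, so Theorem 2A gives $\Vert A-R_F\Vert_2=o_p(1/\tau)$. With probability tending to 1, therefore, $\Vert A^\tau\Vert_2\le\frac12$ and $\Vert A^k\Vert_2\le2$ for $k\le\tau$. Then $\Vert A^k\Vert_2\le4\cdot2^{-k/\tau}$ for all $k$. By (\ref{basic}) and (\ref{hor}), $\bar P=I+o_p(1)$ and $\Vert\hat F_{[K]}-A\Vert_2=O_p(4^{-K/\tau}n/T)$. Since $\kappa16^{-K/\tau}\le1$, the last bound in (\ref{basic}) and Theorem 2A complete the proof.\hfill$\square$

{\it Remarks}.
\begin{enumerate}
\item[(f)] On $\cN_m$ take $K$ to be the power of two in $[n^2,2n^2)$. Smith's doubling \cite{Smit68} evaluates (\ref{hor}) in $O(\log n)$ steps. On $\Sigma(\cR)$ the powers of $A$ are contractions, $D=0$ and $\bar P=I$. So $\hat F_{[K]}-\hat F_{RLS}$ is a Burg-type correction of length $O(\log n)$ with an absolute constant $B$. It gives $\cE=O_p(n^2/T)$ on $\cN_m$ once $T/n^4\to\infty$.
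\item[(g)] Theorem 5A does not cover the slowly mixing system of Theorem 4B(ii). We do not claim that $\log n$ is sharp there.
\end{enumerate}

\section{Examples}
For $\hat F_{11}$ the leading terms can be computed exactly. Fix a system, use white coordinates and let $T\to\infty$. Then $T(\hat F_{11}-\hat F_{LS})$ converges in law to $X=-\frac12R_F(aa'-bb')$, where $a,b$ are independent $N(0,I)$ vectors. Since $\E(aa'-I)^2=(n+1)I$,
\[
\E\Vert Q^{-\frac12}X\Vert^2=\tfrac12(n+1)(\kappa-n).
\]
The limit law of $T\cE(\hat F_{LS})$ has mean $n^2$. So the two leading terms balance at $T_*=(n+1)(\kappa-n)/(2n^2)$.

\begin{center}
\begin{tabular}{lccc}
System ($Q=I$)&$\rho(F)$&$\kappa$&$T_*$\\\hline
Six-state example of \cite{Rong24}&$0.995$&$215$&$20$\\
$2J_{10}$&$0$&$4.7\times10^5$&$2.6\times10^4$\\
$2J_{20}$&$0$&$4.9\times10^{11}$&$1.3\times10^{10}$\\
$2J_{30}$&$0$&$5.1\times10^{17}$&$8.8\times10^{15}$
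\end{tabular}
\end{center}

The first row is consistent with the close agreement between FB and least squares in the simulations of \cite{Rong24}. The other rows show that pole locations do not reveal when the agreement breaks down.

\section{Conclusions}
Among coordinate-free, consistent, stable estimators that are analytic uniformly in the dimension, the worst-case extra error of the FB estimator on $\cN_m$ is optimal up to a polynomial factor. It is nevertheless exponential in the rank. For Burg-type corrections, the number of well-conditioned matrix operations needed to remove it on $\cN_m$ has order $\log n$.

The lower bounds do not address $T<n^{12}$, an exponent we have not optimized. Nor do they address tapered estimators or the optimization-based methods of Section 1. We leave open whether a polynomial-time stable estimator can match $\hat F_C$ on every stable system.

\section{Appendix: Proofs}
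{\bf Lemma P}. There is a constant $C$, depending only on $B$, such that every program of length $L\ge1$ has the following properties with $\Lambda=C^L$.
\begin{enumerate}
\item[(i)] Its output is holomorphic within $1/\Lambda$ of $\Sigma(\cR)$. There the output and its first two derivatives are bounded by $\Lambda$.
\item[(ii)] Let $\cL_R(X)$ be its derivative at $\Sigma(R)$ in the direction $(0,0,X)$. There is a real $\mu$, with $|\mu|\le\Lambda$, such that
\[
|u'\cL_R(X)u-\mu\,u'Xu|\le\Lambda\big(\epsilon\Vert Xu\Vert+\epsilon^2\Vert X\Vert_2\big)
\]
for all $R\in\cR$, real symmetric $X$, and real unit $u$ with $\Vert Ru-u\Vert\le\epsilon$ and $\Vert R'u-u\Vert\le\epsilon$.
\end{enumerate}

{\it Proof}. The last two kinds of step can be written as
\[
\frac1{2\pi i}\oint g(z)(zI-X_s)^{-1}dz,\qquad
\frac1{2\pi i}\oint(zI-X_s)^{-1}W(zI+Y_s)^{-1}dz .
\]
The contours can be chosen with length and resolvent norms bounded in terms of $B$. So each step is holomorphic and $C_0$-Lipschitz while its arguments stay within $1/C_0$ of their values at a point of $\Sigma(\cR)$, where $C_0$ depends only on $B$. Induction and Cauchy's estimates give (i).

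For (ii), run the program on the $1\times1$ input $(1,1,1)$. Let $\zeta_k$ be the value of step $k$ and $\mu_k$ its derivative in the third input. The vector $u_0=m^{-\frac12}(e_1+\dots+e_m)$ is fixed by $U\oplus0\in\cR$ and by its transpose. So the scalar run is a direct summand of the run at $\Sigma(U\oplus0)$, and is well conditioned. We choose the contours to enclose the scalar values as well.

Let $Z_k$ be step $k$ at $\Sigma(R)$ and $\dot Z_k$ its derivative. Put $\nu=\Vert Xu\Vert+\epsilon\Vert X\Vert_2$. We claim that, for large enough $C_0$, both $Z_k$ and $Z_k'$ satisfy
\begin{align*}
\Vert Z_ku-\zeta_ku\Vert&\le C_0^k\epsilon,&
\Vert\dot Z_k\Vert_2&\le C_0^k\Vert X\Vert_2,\\
\Vert\dot Z_ku\Vert&\le C_0^{2k}\nu,&
|u'\dot Z_ku-\mu_ku'Xu|&\le C_0^{3k}\epsilon\nu .
\end{align*}
This holds for the inputs with $k=0$. The first bound passes through sums and products at the cost of a constant factor. It passes through resolvents because
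\[
(zI-Z)^{-1}u-(z-\zeta)^{-1}u=(z-\zeta)^{-1}(zI-Z)^{-1}(Zu-\zeta u).
\]
Next, $\dot Z_k$ is a sum or integral, of bounded total weight, of terms $V\dot Z_jW$ or $V\dot Z_j'W$ with $j<k$. Here $V,W$ are products of boundedly many program matrices and resolvents. So they are bounded, and
\[
V'u=\zeta_Vu+O(C_0^k\epsilon),\qquad Wu=\zeta_Wu+O(C_0^k\epsilon),
\]
where $\zeta_V,\zeta_W$ are their scalar values. The same sum or integral of $\zeta_V\mu_j\zeta_W$ is $\mu_k$. Substituting gives the other three bounds with $O(C_0^{k-1})$, $O(C_0^{2k-1})$ and $O(C_0^{3k-1})$ in place of the stated powers. The implied constants depend only on $B$, so the induction closes. The same recursion gives $|\mu_k|\le C_0^k$. Take $\mu=\mu_L$.\hfill$\square$

\medskip
{\bf Proof of Theorem 4A}.

{\it Step 1: a sensitive entry.} Take $H=U^{m/2}$, a symmetric circulant with eigenvalues $\pm1$. Multiply the identity of Theorem 3B by $v^*Hv$ and sum over $\omega$. With indices modulo $m$, this gives
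\[
\sum_{j=1}^m[\cL_{R_0}(H)]_{j+m/2+1,\,j}=\trace\{(UH)'\cL_{R_0}(H)\}=-\frac m2 .
\]
Some term has modulus at least $\frac12$. A cyclic relabelling of the first $m$ coordinates fixes $R_0$ and $H$. So we may assume that this is the $(m,p)$ entry, where $p=m/2-1$.

{\it Step 2: continuation to a nilpotent system.} Let $\Omega$ be the complex $r/4$-neighbourhood of $[0,1]$, and let $z_k=1/(4k)$. There are an integer $M$ and $c>0$, depending only on $r$, such that every holomorphic $f$ on $\Omega$ satisfies
\begin{equation}\label{montel}
\sup_\Omega|f|\le2/r^2,\quad|f(1)|\ge\tfrac12
\quad\Rightarrow\quad\max_{k\le M}|f(z_k)|\ge c .
\end{equation}
Otherwise Montel's theorem would give a limit function that vanishes at every $z_k$ but not at 1. This is impossible, since $z_k\to0\in\Omega$.

Suppose $p>M$, and write $e_0=e_m$. Define $R(z)$ to vanish on $e_{m+1},\dots,e_n$, and put
\[
R(z)e_{i-1}=
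\begin{cases}
\dfrac{z-z_i}{1-z_i}\,e_i+\dfrac{1-z}2\,e_{m+i},&1\le i\le M,\\[2mm]
\sqrt{1-q_i(z)}\;e_i,&M<i\le m,
\end{cases}
\]
where $q_i(z)=2(1-z)4^{M-i}$. Then $R(1)=R_0$.

For $z\in[0,1]$ these columns are orthogonal. Their lengths $\sigma_i$ lie in $[\frac14,1]$. This is clear for $i>M$. For $i\le M$, the first coefficient lies in $[-\frac13,z]$, which gives the upper bound. For the lower bound, the first coefficient is at least $\frac13$ when $z\ge\frac12$, and the second is at least $\frac14$ when $z\le\frac12$. Thus $R(z)\in\cR$.

On $\Omega$ the matrix $R(z)$ is holomorphic with $\Vert dR/dz\Vert_2\le2$, so it stays within $r/2$ of $\cR$. By A3 and Cauchy's estimate, (\ref{montel}) applies to $f(z)=[\cL_{R(z)}(H)]_{m,p}$. Choose $k\le M$ with $|f(z_k)|\ge c$, and set $R=R(z_k)$, $q_i=q_i(z_k)$. The link from $e_{k-1}$ to $e_k$ vanishes, so $R$ is nilpotent.

{\it Step 3: the system lies in $\cN_m$.} In white coordinates take transition matrix $R$ and noise covariance $Q_w=I-RR'$. Since $z_k\le\frac14$, we have $\sigma_i^2\le\frac{13}{36}$ for $i\le M$, and $q_{M+1}\ge\frac38$. In particular $Q_w>0$. Also $Q_we_i=q_ie_i$ for $M<i\le m$.

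The coordinates $Q_w^{-\frac12}y_t$ have unit noise and transition matrix $F=Q_w^{-\frac12}RQ_w^{\frac12}$. The non-zero columns of $R$ are eigenvectors of $Q_w$, so
\[
\Vert Fx\Vert^2=\sum_{i=1}^m\frac{\sigma_i^2}{1-\sigma_i^2}\,(e_{i-1}'Q_w^{\frac12}x)^2 .
\]
A term with $i\ge M+2$ is at most $(q_{i-1}/q_i)x_{i-1}^2=4x_{i-1}^2$. The other terms have coefficients at most $\frac53$ and involve only the remaining coordinates of $x$, on which $Q_w\le I$. Hence $\Vert F\Vert_2\le2$, and the system lies in $\cN_m$.

{\it Step 4: the initial state moves the estimate.} By A1 we may work in white coordinates. Write $y_t=y_t^\circ+R^ty_0$, where the path $y^\circ$ starts from $0$ and is independent of $y_0\sim N(0,I)$. Let $S^\circ$ be its triple. The two paths agree for $t>m$, so $\Vert S-S^\circ\Vert=O_p(n^2/T)$. By (\ref{basic}) and $T\ge n^{12}$, both triples are within $O_p(n^{-9/2})$ of $\Sigma(R)$. Let $\Phi'$ be the derivative at $\Sigma(R)$. Then A3 gives
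\begin{equation}\label{taylor}
T(\hat F-R)=T(\Phi(S^\circ)-R)+\Phi'[T(S-S^\circ)]+O_p(n^{-5/2}).
\end{equation}

Given $y^\circ$, the triple $T(S-S^\circ)$ is a quadratic polynomial in $y_0$. Its part of degree two is
\[
(P,RP,P-y_0y_0'),\qquad P=\textstyle\sum_{t\ge0}R^ty_0y_0'(R')^t .
\]
By (\ref{cons}), $\Phi'[(P,RP,P)]=0$. So the $(m,p)$ entry of the first two terms on the right of (\ref{taylor}) is a quadratic polynomial in $y_0$ with leading part $-y_0'Wy_0$. Here the symmetric matrix $W$ is defined by $\trace(WX)=[\cL_R(X)]_{m,p}$.

Step 2 gives $|\trace(WH)|\ge c$, so $W$ has an eigenvalue of modulus at least $c/m$. Condition also on the components of $y_0$ orthogonal to its eigenvector. What remains is a quadratic in one standard normal variable, with leading coefficient of modulus at least $c/m$. The set where it has modulus at most $2n^{-2}$ has length $O(n^{-\frac12})$. Hence, with probability tending to 1,
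\[
|(\hat F-R)_{m,p}|\ge\frac1{n^2T}.
\]
Now $\cE(\hat F)\ge(\hat F-R)_{m,p}^2/q_m$ and $1/q_m\ge\frac124^{m-M}$, which gives the first bound. Passing to unit noise coordinates multiplies the $(m,p)$ entry by $(q_p/q_m)^{\frac12}=2^{m/2+1}$, which gives the second.\hfill$\square$

\medskip
{\bf Proof of Theorem 4B}.

Choose $c_B$ so that short programs have $\Lambda\le n^{1/16}$ in Lemma P. The bounds below are then uniform over short corrections.

{\it Step 1: normalization.} Put $\delta=n^{-9/2}$ and use white coordinates. In case (i) let $R=R_F$. By (\ref{basic}),
\begin{equation}\label{close}
\Vert S-\Sigma(R)\Vert=O_p(\delta).
\end{equation}

In case (ii) let $R$ be $R_F$ with $\lambda$ replaced by 1. Put $e=e_{m+1}$, $x_t=e'y_t$ and $\eta=n^{-1/8}$. The innovations of $x_t$ have variance $\eta^2/T$, and $\E(x_t-x_0)^2\le2\eta^2$ for $t\le T$. So $s^2=\frac1T\sum_{t<T}x_t^2=x_0^2(1+o_p(1))$. Divide this coordinate by $s$. Then $e'S_{00}e=1$, while $e'S_{10}e$ and $e'S_{11}e$ are $1+O_p(1/T)$. Each other coordinate is a white sequence independent of $x$, so the cross entries have conditional variance $O_p(1/T)$. Thus (\ref{close}) holds again.

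As $s$ and $1/s$ are $O_p(1)$, Theorem 2A applies in case (ii) as well as in case (i). This proves the claim about $\hat F_C$. In both cases $R\in\cR$. Since $\Psi$ vanishes when $D=0$, Lemma P(i) gives
\begin{equation}\label{lin}
\Vert\Psi(S)-\cL_R(D)\Vert_2=O_p(\Lambda n\delta/T),\qquad
\Vert\Psi(S)\Vert_2=O_p(\Lambda n/T).
\end{equation}

{\it Step 2: two test vectors in the chain.} Before whitening, coordinate $i$ of the chain has variance $\pi_i=(4^i-1)/3$. After whitening, its noise variance is $1/\pi_i$ and the link into it has weight $(1-1/\pi_i)^{\frac12}$.

Put $\ell=\lfloor n^{3/4}\rfloor$ and split $\{m-2\ell,\dots,m-1\}$ into two intervals of length $\ell$. Let $u_1,u_2$ be unit vectors supported on these intervals, with entries proportional to $\sin(\pi j/(\ell+1))$, $1\le j\le\ell$. They satisfy the hypothesis of Lemma P(ii) with $\epsilon=O(n^{-3/4})$. By Cauchy--Schwarz, every estimate $\tilde F$ obeys
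\begin{equation}\label{cs}
|u_i'(\tilde F-R)u_i|^2\le\cE(\tilde F)/\pi_{m-2\ell},\qquad
\pi_{m-2\ell}=4^{m-o(m)} .
\end{equation}
Theorem 2A and $T\le\beta^m$ then show that $Tu_i'(\hat F_\circ-R)u_i$ is exponentially small in probability.

Let $a_i=u_i'Ru_i=1+o(1)$ and $d_i=Tu_i'Du_i=(u_i'y_T)^2-(u_i'y_0)^2$. The four variables squared here are independent standard normals. Also $\Vert Du_i\Vert=O_p(\sqrt n/T)$. So (\ref{lin}) and Lemma P(ii) give, for $Z=\hat F_\circ+\Psi$,
\begin{equation}\label{win}
T(u_i'Zu_i-a_i)=\mu d_i+O_p(n^{-3/16}),\qquad i=1,2 .
\end{equation}

{\it Step 3: part (i).} When $S_{10}$ has rank $m$, $\hat F_\circ=S_{10}S_{00}^{-1}$. So $Z$ satisfies (\ref{cons}) and has the same derivative $\cL_{R_0}$ as $\Psi$. Theorem 3B with $H=I_m$, $v=u_0$ and $\omega=1$ gives $u_0'\cL_{R_0}(I_m)u_0=-\frac12$. Lemma P(ii) with $\epsilon=0$ then gives $\mu=-\frac12$. Since $d_1$ has a fixed law with no atom at $0$, (\ref{cs}) and (\ref{win}) prove (i).

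{\it Step 4: accuracy forces a negligible correction.} In case (ii), suppose $\cE(\gamma Z)<\beta^m/T^2$. By (\ref{cs}), $T(\gamma u_i'Zu_i-a_i)$ is exponentially small. With (\ref{win}) this gives first $\gamma=1+o_p(1)$, and then
\[
T(1-\gamma^{-1})a_i+\mu d_i=O_p(n^{-3/16}),\qquad i=1,2 .
\]
The matrix with rows $(a_i,d_i)$ has an inverse of size $O_p(1)$. Hence, uniformly over all such $\gamma$ and $\Psi$,
\begin{equation}\label{small}
\mu=o_p(\eta),\qquad\gamma=1+o_p(\eta/T).
\end{equation}

{\it Step 5: the unstable pole survives.} Write the sum of the $T$ innovations of $x_t$ as $\eta\xi$, where $\xi\sim N(0,1)$ is independent of $x_0$. The sum of these innovations multiplied by $x_{t-1}$ is $\eta\xi x_0+O_p(\eta^2)$. By Theorem 2A, the row $e'(\hat F_\circ-R_F)$ has norm $O_p(n\eta/T)$. Since $S_{00}e=e+O_p(\delta)$ and $1-\lambda\le\eta^2/T$, the normal equations give
\begin{equation}\label{unit}
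e'\hat F_{LS}\,e=1+\frac\eta T\Big(\frac\xi{x_0}+o_p(1)\Big).
\end{equation}

The same holds for $\hat F_{RLS}$. To see this, let $P_G$ project onto the top $m$ right singular vectors of $G$. The difference $\hat F_{LS}-\hat F_{RLS}$ is unchanged by right multiplication by $S_{00}^{\frac12}(I-P_G)S_{00}^{-\frac12}$. This matrix maps $e$ to a vector of norm $O_p(\delta)$, by (\ref{close}), the singular value gap of $R$, and $R'e=e$. So the two diagonal entries differ by $O_p(n\eta\delta/T)$.

Lemma P(ii) with $u=e$ and $\epsilon=0$ gives $e'\cL_R(D)e=\mu\,e'De$. By (\ref{lin}) and (\ref{small}), $h=e'Ze$ therefore also has the expansion (\ref{unit}).

Now order $e$ first and write
\[
Z=\begin{bmatrix}h&b_1'\\b_2&Z_1\end{bmatrix},\qquad
\Vert b_1\Vert=O_p(\Lambda n/T),\quad\Vert b_2\Vert=O_p(\delta).
\]
The block $Z_1$ is within $O_p(\delta)$ of a nilpotent contraction. Thus $\Vert(zI-Z_1)^{-1}\Vert_2=O(n)$ for real $z$ with $|z-1|\le1/n$, with probability tending to 1. Apply the intermediate value theorem to the Schur complement $z-h-b_1'(zI-Z_1)^{-1}b_2$. It shows that $Z$ has a real eigenvalue
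\[
h+O_p(\Lambda n^2\delta/T)=h+o_p(\eta/T).
\]
By (\ref{small}), $\gamma Z$ has an eigenvalue $1+\frac\eta T(\xi/x_0+o_p(1))$, with the remainder uniform in $\gamma$ and $\Psi$. The ratio $\xi/x_0$ is standard Cauchy. So, with probability $\frac12-o(1)$, this eigenvalue exceeds 1 for every pair $(\gamma,\Psi)$ considered in Step 4.\hfill$\square$

\end{document}
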